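# Spitzer-type bounds on the Gittins index for a normal reward process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Gittins index of an arm whose rewards are normal with variance 1 and whose mean has a $N(u,v)$ prior. For every discount factor $\beta$, we show that the index exceeds $u$ by at most $v\sum_{n\ge1}\beta^n\{2\pi n(1+nv)\}^{-1/2}$. A lower bound shows that this series cannot be reduced by more than the fraction $\{v/(1-\beta)\}^4$, and the exponent 4 is exact. For large indices we give a second upper bound, and match it with a stopping rule built from the convex minorant of the cumulative rewards. The results limit how far Yao's diffusion bound can be lowered. They also give rigorous substitutes for his corrected approximations, with which they are compared numerically.

## 1. Introduction

In a multi-armed bandit problem with independent arms and geometric discounting, it is optimal always to play an arm with the largest Gittins index [12]. Consider an arm whose rewards $X_1,X_2,\ldots$ are iid $N(\theta,1)$ given $\theta$, where $\theta$ has the prior $N(u,v)$, $v>0$. For a discount factor $0<\beta<1$ its index is

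$$(1)\qquad \lambda(u,v,\beta)=\sup_{\xi\ge1}\ E\sum_{n=1}^{\xi}\beta^{n-1}X_n\Big/E\sum_{n=1}^{\xi}\beta^{n-1},$$

where $\xi$ ranges over stopping times, which may be infinite. Any other known reward variance reduces to this case by scaling. Write

$$\lambda(u,v,\beta)=u+\sqrt v\,z,\qquad c=-\log\beta .$$

The standardized index $z=z(v,\beta)$ does not depend on $u$.

No formula for $z$ is known, and it is usually computed by backward induction [10, 11]. The corresponding Wiener arm has index $u+\sqrt c\,b(v/c)$, where $b$ is the free boundary studied by Bather [3]. Yao [17, Theorem 2] proved that

$$(2)\qquad \lambda(u,v,\beta)<u+\sqrt c\,b(v/c).$$

He then obtained heuristic approximations by subtracting Chernoff's continuity correction [6] and replacing $b$ by closed-form expressions. These come with no error bound, and in his tables even the best of them can be off by almost 40%.

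In this paper we determine the index to high order by explicit bounds on both sides. Put

$$w_n=\frac{\beta^n}{n},\qquad a_n=\sqrt{nv},\qquad q_n=\frac{a_n}{\sqrt{1+a_n^2}},$$

$$S=\frac1{\sqrt{2\pi}}\sum_{n\ge1}w_nq_n,\qquad A=\frac1{2\sqrt{2\pi}}\sum_{n\ge1}w_nq_n^3 .$$

Our main result is that, for all $v>0$ and $0<\beta<1$,

$$(3)\qquad \Big\{1-\Big(\frac v{1-\beta}\Big)^4\Big\}S\ \le\ S-13A^3\ \le\ z\ \le\ S .$$

If $u_n$ is the posterior mean after $n$ observations, the upper bound reads

$$\lambda(u,v,\beta)\le u+\sum_{n\ge1}\frac{\beta^n}{n}\,E(u_n-u)^+ .$$

The series has the form of Spitzer's expression [16] for the expected maximum of a random walk up to a geometric time, although the increments of $u_n$ are not identically distributed.

Section 2 constructs a family of stopping rules whose performance can be calculated exactly, and proves an inequality that every stopping rule satisfies. Section 3 proves (3) and shows that $S-z$ has exact order $A^3$ as $v\to0$ with $\beta$ fixed. Since (3) is loose when $z$ is large, we also give a second explicit upper bound $T$ and prove that $z\ge T-CT^{-3}$ for an absolute constant $C$, which we do not evaluate. Section 4 applies the results to $b$ and to (2), and gives numerical comparisons.

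Apart from (2), the closest earlier results are the following. Bather [3] showed that $b(s)\le s/\sqrt2$, with asymptotic equality as $s\to0$, and Chang and Lai [5] expanded $b(s)$ as $s\to\infty$. Brezzi and Lai [4] and Chick and Gans [7] fitted formulas to numerical values of $b$. Gutin and Farias [13] bounded the index from above by revealing $\theta$ to the player. Russo [15] used their bound in proving that $z=\Phi^{-1}(\beta)+o(1)$ as $\beta\to1$ with $v$ fixed. Lattimore [14] gave two-sided bounds for a finite-horizon analogue of the index.

## 2. Discounted operating characteristics of stopping rules

Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. For a stopping time $\xi\ge1$ define

$$h(x)=1-E_\theta\beta^\xi=(1-\beta)\sum_{n\ge0}\beta^nP_\theta(\xi>n),\qquad \theta=\sqrt v\,x .$$

Then $1-\beta\le h\le1$. Given $\theta$, the event $\{\xi\ge n\}$ is independent of $X_n$, so (1) with $u=0$ becomes

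$$(4)\qquad z=\sup_{\xi\ge1}\frac{E[Zh(Z)]}{Eh(Z)} .$$

In particular, $z\ge t$ whenever some rule has $E[(Z-t)h(Z)]\ge0$.

Let $Y_n=X_1+\cdots+X_n$ and $Y_0=0$. The *faces at time $n$* are the maximal linear pieces of the greatest convex minorant of the points $(j,Y_j)$, $0\le j\le n$. The length of a face is its duration in time. Given numbers $m_1\le m_2\le\cdots$, call a face of length $l$ *low* if its slope is at most $\sqrt v\,m_l$.

**Lemma 1.** *The rule that stops at the first time at which there is a low face has*

$$(5)\qquad h(x)=(1-\beta)\exp\Big\{\sum_{n\ge1}w_n\Phi\big(a_n(x-m_n)\big)\Big\}.$$

*Proof.* We first show that if there is a low face at time $n$, then there is one at time $n+1$. The new minorant agrees with the old one up to some old vertex $j\le n$ and is linear on $[j,n+1]$. Faces to the left of $j$ are unchanged. The new minorant lies below the old one and meets it at $j$. Hence the new last face has slope no greater than that of any old face to the right of $j$, and it is longer than each of them. Since $m_l$ is nondecreasing, the new face is low if any of those faces was low.

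Thus $\xi>n$ if and only if there is no low face at time $n$. Let $N$ be independent of the rewards, with $P(N\ge n)=\beta^n$ for $n\ge0$. Then $h(x)=P_\theta(\xi>N)$ is the probability that there is no low face at time $N$.

Abramson and Pitman [1, Theorem 7] proved that, for iid increments with a continuous law, the lengths and increments of the faces at time $N$ form a Poisson process with intensity $n^{-1}\beta^nP(Y_n\in dy)$. (They state this for the concave majorant; change signs.) Therefore

$$h(x)=\exp\Big\{-\sum_{n\ge1}w_nP_\theta\big(Y_n\le n\sqrt v\,m_n\big)\Big\}.$$

This is (5), because $\sum w_n=-\log(1-\beta)$. □

For constant $m_n=m$, the rule stops when the sample mean first falls to $\sqrt v\,m$ or below, and (5) is the classical Sparre Andersen–Spitzer formula. In that case $h(x)$ is proportional to $e^{\kappa(x-m)}$, where

$$\kappa(r)=\sum_{n\ge1}w_n\{\Phi(a_nr)-\tfrac12\}.$$

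The function $\kappa$ is smooth, bounded, odd and increasing, and it is concave on $[0,\infty)$. Since $E\phi(aZ)=\{2\pi(1+a^2)\}^{-1/2}$,

$$(6)\qquad E[Z\kappa(Z)]=E\kappa'(Z)=S .$$

Moreover, for $r>0$,

$$(7)\qquad \kappa'(r)\le1/r,\qquad |\kappa''(r)|\le2/r^2 .$$

For the first inequality, bound $\sum\sqrt{v/n}\,\phi(r\sqrt{nv})$ by the corresponding integral over $(0,\infty)$. For the second, $y^2\phi(y)\le\phi(y/2)$ gives $|\kappa''(r)|\le\kappa'(r/2)/r$. Both inequalities also hold for every subseries of $\kappa$.

The next lemma amounts to the standard solution of the one-armed bandit with a two-point prior, evaluated by (5).

**Lemma 2.** *For every stopping time $\xi\ge1$ and all $x,y$,*

$$(8)\qquad |\log h(x)-\log h(y)|\le2\kappa(|x-y|/2).$$

*Proof.* Let $x>y$ and $R=\sup_\xi h(x)/h(y)$. Let $L_n$ be the likelihood ratio of $\theta=\sqrt v\,x$ to $\theta=\sqrt v\,y$ after $n$ observations. For $l>0$ put

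$$G(l)=\sup_{\xi\ge1}E_{\sqrt v\,y}\sum_{0\le n<\xi}\beta^n(lL_n-R)=\sup_{\xi\ge1}\frac{l\,h(x)-R\,h(y)}{1-\beta}.$$

As $1-\beta\le h\le1$, we have $G(1)=0$, and $G(l)>0$ if and only if $l>1$.

The problem defining $G(1)$ is a Markov stopping problem whose rewards are absolutely summable in expectation. The value of continuing at time $n$ is $\beta^nG(L_n)$. Hence it is optimal to stop at the first $n\ge1$ with $L_n\le1$, and this rule attains $R$. It is the rule of Lemma 1 with $m_n=(x+y)/2$, so $\log R=2\kappa((x-y)/2)$. Replacing $X_n$ by $-X_n$ gives the same bound for $h(y)/h(x)$. □

## 3. Bounds on the Gittins index for a normal reward process

Section 3.1 derives two upper bounds from Lemma 2. Sections 3.2 and 3.3 use the rules of Lemma 1 to show how little each can be improved.

### *3.1. Two upper bounds*

Let

$$J(t)=\frac12\log\frac{E(t-Z)^+}{E(Z-t)^+},$$

which is an odd increasing bijection of the real line. Define

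$$(9)\qquad T=\inf_{r>0}\Big\{\kappa'(r)+J^{-1}\big(\kappa(r)-r\kappa'(r)\big)\Big\}.$$

**Theorem 1.** *For all $v>0$ and $0<\beta<1$, we have $z\le\min(S,T)$.*

*Proof.* Fix a rule and let $t=E[Zh(Z)]/Eh(Z)$. By (4) it suffices to show that $t\le S$ and $t\le T$.

For $0\le\tau\le1$ put

$$K(x,\tau)=\log Eh(x+\sqrt\tau Z),\qquad \omega(r,\tau)=E\kappa(r+\sqrt\tau Z).$$

For $\tau>0$ we have $K_\tau=\frac12K_{xx}+\frac12K_x^2$ and $\omega_\tau=\frac12\omega_{rr}$. By (8), $|K_x|\le M:=\kappa'(0)$. For $r\ge0$ consider

$$D(x,r,\tau)=K(x+r,\tau)-K(x-r,\tau)-2\omega(r,\tau).$$

This function is bounded and continuous, vanishes at $r=0$, and is nonpositive at $\tau=0$ by (8). For $\tau>0$ it satisfies

$$D_\tau=\tfrac12D_{rr}+BD_x,\qquad B=\tfrac12\{K_x(x+r,\tau)+K_x(x-r,\tau)\},$$

where $|B|\le M$.

For $\epsilon>0$ let $F=D-\epsilon e^{(M+2)\tau}(1+x^2+r^2)$. Then $F_\tau-\frac12F_{rr}-BF_x<0$. If $F$ were positive somewhere, it would attain its maximum at a point with $r>0$ and $\tau>0$. At that point $F_\tau\ge0$, $F_{rr}\le0$ and $F_x=0$, a contradiction. Letting $\epsilon\to0$ gives $D\le0$. Dividing $D(0,r,1)\le0$ by $2r$ and letting $r\to0$, we obtain from (6)

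$$t=K_x(0,1)\le\omega_r(0,1)=S .$$

Next fix $r>0$ and put $p=\kappa'(r)$ and $\alpha=\kappa(r)-rp$. By (8) and concavity, the function $\tilde h(x)=e^{-px}h(x)$ satisfies $\tilde h(x)\le e^{2\alpha}\tilde h(y)$ whenever $x>t>y$. Since $E[(t-Z)^+h(Z)]=E[(Z-t)^+h(Z)]$, it follows that

$$E[(t-Z)^+e^{pZ}]\le e^{2\alpha}E[(Z-t)^+e^{pZ}].$$

Tilting by $e^{pZ}$ shifts $Z$ by $p$, so this says that $J(t-p)\le\alpha$. Hence $t\le p+J^{-1}(\alpha)$ for every $r$, and $t\le T$. □

**Remark 1.** Propagating a modulus of continuity by a two-point maximum principle is a known technique for parabolic equations. See Andrews and Clutterbuck [2], and Conforti [8] for a coupling version that covers Hamilton–Jacobi equations. Letting $r\to\infty$ in (9) gives $J^{-1}(-\frac12\log(1-\beta))$, which is the perfect-information bound of [13, 15]. Thus $T$ is never larger than that bound.

### *3.2. A lower bound matching the series*

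The function $t\mapsto E[Z\sinh(\kappa(Z)-tZ)]$ is continuous, positive at 0, and strictly decreasing to $-\infty$. Let $\underline z>0$ be its zero:

$$(10)\qquad E\big[Z\sinh\big(\kappa(Z)-\underline z\,Z\big)\big]=0 .$$

By (6), deleting "sinh" from (10) gives the equation for $S$.

**Theorem 2.** *For all $v>0$ and $0<\beta<1$,*

$$z\ \ge\ \underline z\ \ge\ S-13A^3\ \ge\ \Big\{1-\Big(\frac v{1-\beta}\Big)^4\Big\}S .$$

*Proof.* Take $m_n=t$ in Lemma 1. A shift of the variable of integration and the oddness of $\kappa$ give

$$E\big[(Z-t)e^{\kappa(Z-t)}\big]=e^{-t^2/2}E\big[Z\sinh(\kappa(Z)-tZ)\big].$$

This vanishes at $t=\underline z$, so $z\ge\underline z$. In particular $\underline z\le S$.

Put $g(r)=\underline z\,r-\kappa(r)$ and $\psi(y)=\sinh y-y$. By (6) and (10),

$$S-\underline z=E\big[|Z|\,\psi(g(|Z|))\big].$$

For $r\ge0$ we have

$$\Phi(a_nr)\ge\Phi(q_nr)\ge\tfrac12+(2\pi)^{-1/2}\big(q_nr-q_n^3r^3/6\big),$$

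so that $\kappa(r)\ge Sr-Ar^3/3$. Hence $g(r)\le\min(Ar^3/3,\ \underline z\,r)$. Also $\psi(y)\le0$ for $y\le0$, and a comparison of power series gives $\psi(y)\le\frac16y^3e^{y^2/20}$ for $y\ge0$. If $\underline z\le1.11$, it follows that

$$S-\underline z\le\frac{A^3}{162}E\big[Z^{10}e^{\underline z^2Z^2/20}\big]=\frac{945}{162}\Big(1-\frac{\underline z^2}{10}\Big)^{-11/2}A^3\le13A^3 .$$

Suppose instead that $\underline z>1.11$. Comparison of the sum with an integral gives

$$S-2A=\frac1{\sqrt{2\pi}}\sum_{n\ge1}\frac{w_na_n}{(1+a_n^2)^{3/2}}\le\frac2{\sqrt{2\pi}}\int_0^\infty\frac{da}{(1+a^2)^{3/2}}<0.8 .$$

Since $2A-13A^3\le\frac43\sqrt{2/39}<0.31$, we get $S-13A^3<1.11<\underline z$.

Finally, $q_n^2\le nv$ and $q_n/n$ is decreasing, so Chebyshev's sum inequality yields

$$\frac AS\le\frac v2\cdot\frac{\sum n\beta^n(q_n/n)}{\sum\beta^n(q_n/n)}\le\frac v{2(1-\beta)} .$$

Another integral comparison gives $S^2\le v/(2c)\le v/\{2(1-\beta)\}$. Thus $13A^3/S\le\frac{13}{16}\{v/(1-\beta)\}^4$. □

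Theorems 1 and 2 prove (3). For fixed $\beta$, the ratio $A^3/S$ has order $v^4$ as $v\to0$. The next result therefore shows that the exponent 4 in (3) cannot be raised.

**Theorem 3.** *For fixed $0<\beta<1$, we have $\liminf_{v\to0}(S-z)/A^3\ge1/3$.*

*Proof.* Here $A$ has order $v^{3/2}$, and Taylor's formula gives, uniformly in $r\ge0$,

$$\kappa(r)-Sr=A(r-r^3/3)+O\big(v^{5/2}(r+r^5)\big).$$

Define

$$d(r)=\frac1{r\phi(r)}\int_0^ry\phi(y)\{\kappa(y)-Sy\}\,dy,$$

so that

$$(11)\qquad d'+d/r-rd=\kappa(r)-Sr .$$

By (6), the integral over $(0,r)$ equals minus the integral over $(r,\infty)$. Using the first form for $r\le1$ and the second for $r>1$, we find $d(r)=Ar^2/3+O(v^{5/2}(r^2+r^4))$. With (11) this shows that, uniformly for $0<r\le R:=\log(1/v)$,

$$d/r=(1+o(1))Ar/3,\qquad d'=(1+o(1))\,2Ar/3 .$$

Choose a rule whose ratio $t$ in (4) is at least $z-A^4$. By (3), $0\le S-t=O(A^3)$. Put

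$$x_\pm(r)=t-d(r)\pm r,\qquad f_\pm(r)=(r\mp d)(1\mp d')\,\phi(x_\pm)h(x_\pm).$$

In $E[(Z-t)h(Z)]=0$, substitute $x_+$ to the right of $t$ and $x_-$ to the left. The normal tails beyond $x_\pm(R)$ are smaller than every power of $v$, so

$$\int_0^R(f_+-f_-)\,dr=o(A^3).$$

On the other hand, (8), (11) and the inequality $\operatorname{artanh}y\ge y+y^3/3$ for $0\le y<1$ give

$$\begin{aligned}\tfrac12\log(f_+/f_-)&\le\kappa(r)-(t-d)r-\operatorname{artanh}(d/r)-\operatorname{artanh}d'\\&\le(S-t)r-(1+o(1))A^3r^3/9 .\end{aligned}$$

By (8) again, $f_-(r)=(1+o(1))h(0)r\phi(r)$ uniformly on $(0,R]$, and $h(0)\ge1-\beta$. Exponentiating and integrating against $f_-$, we obtain

$$0\le(S-t)\int_0^\infty r^2\phi(r)\,dr-\frac{A^3}9\int_0^\infty r^4\phi(r)\,dr+o(A^3).$$

The two integrals are $1/2$ and $3/2$, which proves the theorem. □

### *3.3. A lower bound for large indices*

We now use a nonconstant sequence in Lemma 1. Short faces are compared with half the index, and long faces with the index itself.

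**Theorem 4.** *There is an absolute constant $C$ such that $z\ge T-CT^{-3}$ for all $v>0$ and $0<\beta<1$.*

*Proof.* All constants in this proof are absolute. We first show that, for some $C_1$ and all sufficiently large $t$,

$$(12)\qquad \kappa(t/2)\ge J(t)+C_1t^{-2}\quad\text{implies}\quad z\ge t .$$

Take $m_n=t/2$ if $a_n\le t^3$, and $m_n=t$ otherwise. Let $\kappa_1$ be the subseries of $\kappa$ over $a_n\le t^3$, and let $W=\sum_{a_n>t^3}w_n$. By Lemma 1, $h$ is proportional to $e^{f+k}$, where

$$f(x)=\kappa_1(t/2)-\kappa_1(t/2-x),\qquad k(x)=\sum_{a_n>t^3}w_n\Phi\big(a_n(x-t)\big).$$

Both functions are nondecreasing, $0\le k\le W$, and $f(t)+W\ge2\kappa(t/2)$.

Since $\Phi(-y)\le1/(2y^2)$ and $\sum_{n>y}n^{-2}\le2/y$ for $y>0$,

$$(13)\qquad \big|k(x)-W1_{\{x>t\}}\big|\le\sum_{n>t^6/v}\frac{t^4}{2n^2v}\le t^{-2}\qquad\text{if }|x-t|\ge t^{-2}.$$

Also $E(Z-t)^+\sim\phi(t)/t^2$, so that

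$$E\big[|Z-t|;\,|Z-t|\le t^{-2}\big]=O(t^{-2})\,E(Z-t)^+ .$$

Now $f+k\le f(t)+W$ to the left of $t$, while $f+k\ge f(t)+W-t^{-2}$ to the right of $t+t^{-2}$. Hence

$$(14)\qquad E\big[(Z-t)e^{f(Z)+k(Z)};\,Z>t-t^{-2}\big]\ge\big(1-O(t^{-2})\big)e^{2\kappa(t/2)}E(Z-t)^+ .$$

It remains to consider $x\le t-t^{-2}$, where $k(x)\le t^{-2}$ by (13). If $|x|\le t/4$, then (7) and Taylor's formula give $e^{f(x)}=1+px+O(x^2/t^2)$, with $p=\kappa_1'(t/2)\in[0,2/t]$. Thus

$$E\big[(t-Z)e^{f(Z)};\,|Z|\le t/4\big]\le t+O(1/t).$$

For the other values of $x$, note that $\kappa_1'(0)\le(2\pi)^{-1/2}\sum_{n\le t^6/v}\sqrt{v/n}\le t^3$. With (7) this gives $\kappa_1(t/2)\le1+\log(t^4/2)$, so $e^{f(x)}\le2t^8$ for all $x\le t$. The region $|x|>t/4$ therefore contributes $O(1/t)$. Since $t\le E(t-Z)^+$,

$$(15)\qquad E\big[(t-Z)e^{f(Z)+k(Z)};\,Z\le t-t^{-2}\big]\le\big(1+O(t^{-2})\big)E(t-Z)^+ .$$

For a suitable $C_1$, the hypothesis of (12) makes the right side of (14) at least as large as that of (15). Then $E[(Z-t)h(Z)]\ge0$, which proves (12).

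The usual expansion of the normal tail gives $J'(y)=y/2+O(1/y)$ as $y\to\infty$. Let $T$ be large, take $r=T/2$ in (9), and put $p=\kappa'(T/2)\le2/T$. Then, for some constant $C_2$,

$$\kappa(T/2)\ge J(T-p)+pT/2\ge J(T)-C_2T^{-2}.$$

Set $t=T-CT^{-3}$ with $C=2(C_1+C_2)+1$. By (7),

$$\begin{aligned}\kappa(t/2)-J(t)&\ge J(T)-J(t)-\log(T/t)-C_2T^{-2}\\&=\big(C_1+\tfrac12+o(1)\big)T^{-2}.\end{aligned}$$

So (12) gives $z\ge t$ whenever $T$ exceeds an absolute constant $T_0$. Enlarging $C$ to at least $T_0^4$ covers $T\le T_0$, because $z>0$. □

## 4. Comparison with the diffusion approximations

The same bounds apply to the Wiener boundary. With $K_0$ the modified Bessel function, let

$$S^*(s)=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{e^{-y/s}\,dy}{\sqrt{y(1+y)}}=\frac{e^{1/(2s)}}{\sqrt{2\pi}}K_0\Big(\frac1{2s}\Big),$$

$$A^*(s)=\frac1{2\sqrt{2\pi}}\int_0^\infty\frac{\sqrt y\,e^{-y/s}}{(1+y)^{3/2}}\,dy .$$

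**Corollary 1.** *For all $s>0$,*

$$S^*(s)-13A^*(s)^3\le b(s)/\sqrt s\le S^*(s).$$

*Proof.* The Wiener arm with prior $N(0,1)$ and discount rate $1/s$ has index $b(s)/\sqrt s$. By scaling and the embedding in [17, Section 3.3], restricting its stopping times to multiples of $v$ changes the index to $z(v,e^{-v/s})$. Rounding stopping times up to this grid and using dominated convergence shows that $z(v,e^{-v/s})\to b(s)/\sqrt s$ as $v\to0$. In the same limit the Riemann sums $S$ and $A$ tend to $S^*(s)$ and $A^*(s)$. Now apply (3). □

Since $S^*(s)<\sqrt{s/2}$, this improves Bather's bound for every $s$. It determines $b(s)$ with relative error $O(s^4)$ as $s\to0$.

Next let $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.583$ be Chernoff's constant. The following result limits any improvement of (2).

**Corollary 2.** *For all $u$, $v>0$ and $0<\beta<1$,*

$$\lambda(u,v,\beta)\ge u+\sqrt c\,b(v/c)-\rho v-13\sqrt v\,A^3 .$$

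*The statement is false if $\rho$ is replaced by any smaller constant.*

*Proof.* Write

$$\frac{e^{-cy}}{\sqrt{y(1+vy)}}=\frac1{\sqrt\pi}\,E\int_0^\infty x^{-1/2}e^{-y(x+c+vZ^2/2)}\,dx .$$

Subtracting the sum over $y=1,2,\ldots$ from the integral over $y>0$ gives

$$(16)\qquad \sqrt v\,\{S^*(v/c)-S\}=\frac v{\pi\sqrt2}\,E\int_0^\infty x^{-1/2}\chi(x+c+vZ^2/2)\,dx,$$

where $\chi(x)=1/x-1/(e^x-1)$. The function $\chi$ is positive and decreasing, and $\int_0^\infty x^{-1/2}\chi(x)\,dx=-\sqrt\pi\,\zeta(1/2)$. Hence (16) is at most $\rho v$, and the inequality follows from (3) and Corollary 1.

The same two results show that, for fixed $c$, the difference between the two sides of (2) equals (16) up to $O(v^5)$. Divide by $v$, let $v\to0$, and then let $c\to0$. The limit is $\rho$, which proves the last assertion. □

Table 1 compares $\underline z$ and $S$ with the values of Gittins [11], as reproduced in [17]. It also shows the approximation $[(\mathrm{CA})+(\mathrm{CA}')]/2$, which performs best overall in [17]. The bounds were evaluated by ordinary summation and quadrature, and no proof depends on these numbers.

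Table 1
*Bounds and approximations for $n(1-\beta)^{1/2}\lambda(0,n^{-1},\beta)$*

| $\beta$ | $n$ | Lower bound from $\underline z$ | Upper bound from $S$ | Tabulated in [11] | Approximation in [17] |
|---|---|---|---|---|---|
| 0.5 | 10 | 0.2111 | 0.2111 | 0.211 | 0.208 |
| 0.5 | 100 | 0.2255 | 0.2255 | 0.226 | 0.190 |
| 0.9 | 10 | 0.4152 | 0.4153 | 0.415 | 0.357 |
| 0.9 | 100 | 0.4927 | 0.4927 | 0.493 | 0.505 |
| 0.99 | 10 | 0.3505 | 0.3547 | 0.353 | 0.390 |
| 0.99 | 100 | 0.5485 | 0.5487 | 0.549 | 0.485 |
| 0.99 | 1000 | 0.6313 | 0.6313 | 0.633 | 0.647 |
| 0.995 | 10 | 0.3005 | 0.3070 | 0.304 | 0.424 |
| 0.995 | 100 | 0.5160 | 0.5167 | 0.516 | 0.470 |
| 0.995 | 1000 | 0.6356 | 0.6356 | 0.638 | 0.665 |

**Remark 2.** The two tabulated values with $n=1000$ exceed the upper bound, and so are too large by about 0.002. By (3), the limit discussed in Remark 5 of [17] is

$$\lim_{n\to\infty}n(1-\beta)^{1/2}\lambda(0,n^{-1},\beta)=\sqrt{\frac{1-\beta}{2\pi}}\ \sum_{k\ge1}\frac{\beta^k}{\sqrt k},$$

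as the theory of optimal stopping for random walks [9] would suggest. For $\beta=0.9$ and $0.95$ it equals 0.5074 and 0.5688. The numerical estimates quoted in Table 2 of [17] are 0.509 and 0.583.

**Remark 3.** Corollary 1 gives $0.95\le b(5)/\sqrt5\le1.08$, whereas the formula from [4] used in [17] gives 0.51. Together with Corollary 2, this indicates that the large errors of (CA) in [17] come mainly from the approximation to $b$, and not from the continuity correction.

## References

[1] Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* **20**. arXiv:1011.3262 (whose theorem numbering is used here).

[2] Andrews, B. and Clutterbuck, J. (2009). Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. *J. Differential Equations* **246**.

[3] Bather, J. A. (1983). Optimal stopping of Brownian motion: a comparison technique. In *Recent Advances in Statistics*. Academic Press, New York.

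[4] Brezzi, M. and Lai, T. L. (2002). Optimal learning and experimentation in bandit problems. *J. Econom. Dynam. Control* **27**.

[5] Chang, F. and Lai, T. L. (1987). Optimal stopping and dynamic allocation. *Adv. in Appl. Probab.* **19**.

[6] Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV (discrete case). *Ann. Math. Statist.* **36**.

[7] Chick, S. E. and Gans, N. (2009). Economic analysis of simulation selection problems. *Management Sci.* **55**.

[8] Conforti, G. (2023). Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton–Jacobi–Bellman equations. *Ann. Appl. Probab.* **33**.

[9] Darling, D. A., Liggett, T. and Taylor, H. M. (1972). Optimal stopping for partial sums. *Ann. Math. Statist.* **43**.

[10] Edwards, J. (2019). Practical calculation of Gittins indices for multi-armed bandits. arXiv:1909.05075.

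[11] Gittins, J. C. (1989). *Multi-Armed Bandit Allocation Indices*. Wiley, Chichester.

[12] Gittins, J. C. and Jones, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*. North-Holland, Amsterdam.

[13] Gutin, E. and Farias, V. (2016). Optimistic Gittins indices. *Advances in Neural Information Processing Systems* **29**.

[14] Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Conference on Learning Theory*. arXiv:1511.06014.

[15] Russo, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Oper. Res.* **69**. arXiv:1904.04732.

[16] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**.

[17] Yao, Y.-C. (2006). Some results on the Gittins index for a normal reward process. *IMS Lecture Notes Monogr. Ser.* **52**, 284–294. arXiv:math/0702831.
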